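\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$\medskip}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf Sharp Bounds for Asplund Averaging of Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much uniform convexity survives Asplund's averaging of two equivalent norms on a real Banach space. We first show that the average is, within absolute constants, the norm of the real interpolation space with parameters $(1/2,2)$. We then show that averaging a uniformly convex norm with any equivalent norm costs at most a factor $\eps$ in the modulus of convexity, up to constants that depend on the equivalence. For every uniformly convex norm and every small $\eps$, some second norm causes this loss. For norms with convexity of power types $2\le r\le s\le\infty$, $r<\infty$, that lie within a factor $D\ge2$ of each other, the worst modulus of the average has order
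$\eps^{2rs/(r+s)}+D^{2-\gamma}\eps^{\gamma}$, where $\gamma=r+1-r/s$.
Finally, we obtain the sharp exponent of smoothness, and two real analytic norms on the plane whose average is not $C^3$.
\end{abstract}

\section{Introduction}

Asplund \cite{Asp} merged two equivalent norms into a third by iterating their arithmetic and harmonic means. In \cite[\S5.1]{ABMY}, Arag\'on Artacho, Borwein, Mart\'in-M\'arquez and Yao present the construction through infimal convolution, and describe the average as typically keeping the good properties of both norms. This is so for strict convexity and for uniform convexity. Our purpose is to find how far the principle extends to quantitative properties.

Suppose that one of the norms has convexity of power type $r$. Keeping track of the constants in Asplund's argument gives the average power type $2r$, which is also the exponent given by complex interpolation \cite{CR}. We know of no better bound for the average in the literature, and of no example showing that a loss occurs. The method and its variant in \cite{JZ} continue to be used for power type estimates; see \cite[Theorem~9.1]{CHLY} and, for asymptotic moduli, \cite[Lemma~4.3]{DKLR}. Recently Fang, Hu, Bao and Liu \cite{FHBL} answered a question of Pisier \cite[p.~461]{Pis16} by combining a power type of convexity and a power type of smoothness in one norm with no loss. They use a different construction, and their result does not describe Asplund's norm.

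We show that the correct exponent for Asplund's norm is $r+1$. More precisely, we find its worst modulus of convexity in terms of the power types of both norms and the distance between them. Along the way we identify the average, up to absolute constants, with a classical interpolation norm.

\subsection{Preliminaries}

Throughout, $X$ is a real Banach space of dimension at least two, and $\|\cdot\|_1$, $\|\cdot\|_2$ are equivalent norms on $X$. We fix $D\ge1$ such that they are \emph{$D$-equivalent}, that is,
$D^{-1}\|\cdot\|_2\le\|\cdot\|_1\le D\|\cdot\|_2$. The $\ell^r$ norm on $\RR^m$ is written $|\cdot|_r$, and $1/\infty:=0$. Put $p_0:=\frac12\|\cdot\|_1^2$, $q_0:=\frac12\|\cdot\|_2^2$ and
\begin{equation}\label{iter}
p_{n+1}(x):=\frac{p_n(x)+q_n(x)}2,\qquad
q_{n+1}(x):=\frac{(p_n\Box q_n)(2x)}2=\inf_{y\in X}\frac{p_n(x-y)+q_n(x+y)}2 .
\end{equation}
Each of these functions is half the square of an equivalent norm.

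\begin{fact}[Asplund]\emph{(See \cite[Lemma]{Asp}.)}\label{f:Asp}
If $q_0\le p_0\le(1+C)q_0$, then $q_n\le q_{n+1}\le p_{n+1}\le p_n\le(1+4^{-n}C)q_n$ for all $n\geq0$.
\end{fact}

For $D$-equivalent norms, both $p_0$ and $q_0$ dominate the convex function $2p_1/(1+D^2)$. Hence $q_1\le p_1\le\frac12(1+D^2)q_1$, and Fact~\ref{f:Asp} applies from the first step on. It gives
\begin{equation}\label{Lambda}
\Lambda_n^{-1}q_n\le p_n\le\Lambda_nq_n\quad(n\ge0),\qquad\text{where }\Lambda_n:=1+2\cdot4^{-n}D^2 .
\end{equation}
Thus $(p_n)_{n\ge1}$ decreases to a function $p$. The \emph{Asplund average} of the two norms is $\|\cdot\|_3:=\sqrt{2p}$. It is symmetric in the two norms, increasing in each, and homogeneous in the pair. Conjugation interchanges the two operations in \eqref{iter}, so the dual of the average is the average of the duals. Comparison with the arithmetic-harmonic iteration of numbers shows that, for any seminorm $N$ and $\alpha,\beta>0$,
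\begin{equation}\label{geo}
\|x\|_3^2\le\|x\|_1\|x\|_2,\qquad
\big(\|\cdot\|_1\ge\alpha N\ \text{ and }\ \|\cdot\|_2\ge\beta N\big)\ \Rightarrow\ \|\cdot\|_3\ge\sqrt{\alpha\beta}\,N .
\end{equation}

The \emph{modulus of convexity} of a norm is
\[
\delta(\eps):=\inf\big\{1-\|x\|\ \big|\ \|x\pm y\|\le1,\ 2\|y\|\ge\eps\big\},\qquad0<\eps\le2 .
\]
The infimum is unchanged if we require $\|x\pm y\|=1$. We write $\delta_i$ for the modulus of $\|\cdot\|_i$. A norm has \emph{convexity of power type $r$} if $\delta(\eps)\ge\kappa\eps^r$ on $(0,1]$ for some $\kappa>0$. Every norm is deemed to have power type $\infty$. Dividing $x$ and $y$ by $\sqrt{1+\theta}$ gives the test that we use for upper bounds:
\begin{equation}\label{test}
\big(\|x\|\ge1,\quad\|y\|\ge\eps,\quad\|x\pm y\|^2\le1+\theta\le4\big)\ \Rightarrow\ \delta(\eps)\le\theta/2 .
\end{equation}

\begin{fact}\emph{(See \cite{Nor}, \cite{Fig} and \cite[\S\S1.e, 1.f]{LT}.)}\label{f:mod}
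The following hold.
\begin{enumerate}
\item \emph{(Nordlander)} $\delta(\eps)\le\eps^2/4$.
\item \emph{(Figiel)} There is an absolute constant $L\geq1$ such that $\delta(\eps)/\eps^2\le L\,\delta(\mu)/\mu^2$ whenever $0<\eps\le\mu\le1$.
\item \emph{(Milman--Pettis)} A uniformly convex Banach space is reflexive.
\item \emph{(Clarkson)} For $2\le r<\infty$, the modulus of $|\cdot|_r$ is at least $\eps^r/(r2^r)$.
\end{enumerate}
\end{fact}

\subsection{Structure of this paper}

Section~\ref{s:tree} rewrites \eqref{iter} as a minimization over a binary tree and solves the scalar case explicitly. Section~\ref{s:interp} identifies the average with a real interpolation norm. Section~\ref{s:mod} contains the two main results on moduli of convexity, Theorems~\ref{t:general} and~\ref{t:power}, together with the extremal examples. In Section~\ref{s:other} we turn to smoothness.

\section{Splittings \& the scalar iteration}\label{s:tree}

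Dyadic martingales have been used to build norms since the work of Pisier \cite{Pis75}. Asplund's iteration leads to a special class of them, which may move only at half of the nodes.

Fix $n\ge1$. Give $\Omega_n:=\{1,2\}^n$ the uniform probability, write its points as $\omega=(\omega_0,\dots,\omega_{n-1})$, and set $\omega_n:=1$. For $i=1,2$, let $\EE_i[F]:=\EE[F1_{\{\omega_0=i\}}]$. We call $U\colon\Omega_n\to X$ a \emph{splitting} of $x\in X$ if $U=U_0$, where
\[
U_n=x,\qquad U_k=U_{k+1}+(-1)^{\omega_k}V_k\quad(0\le k<n),
\]
and each $V_k$ depends only on $\omega_{k+1},\dots,\omega_n$ and vanishes when $\omega_{k+1}=1$. This notion does not involve the norms. A linear combination of splittings is a splitting of the same combination of vectors. We denote by $\|U\|$ the function $\omega\mapsto\|U(\omega)\|_{\omega_0}$.

\begin{lemma}[Tree formula]\label{l:tree}
Let $x\in X$.
\begin{enumerate}
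\item $\|x\|_3^2\le2p_n(x)=\inf\EE\|U\|^2$, the infimum being over all splittings $U$ of $x$ on $\Omega_n$.
\item If $X$ is reflexive, the infimum is attained by a splitting with $\|U\|^2\le16D\,p_n(x)$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $f_k:=p_k(U_k)$ if $\omega_k=1$, and $f_k:=q_k(U_k)$ if $\omega_k=2$. Then $f_n=p_n(x)$ and $f_0=\frac12\|U\|^2$. With $\omega_{k+1},\dots,\omega_n$ fixed, the two values of $f_k$ are
\begin{equation}\label{two}
p_k(U_{k+1}-V_k)\quad\text{and}\quad q_k(U_{k+1}+V_k).
\end{equation}
If $\omega_{k+1}=1$, their mean equals $f_{k+1}$. If $\omega_{k+1}=2$, their mean is at least $f_{k+1}$, and a suitable $V_k$ brings it arbitrarily close to $f_{k+1}$. Choosing $V_{n-1},\dots,V_0$ in turn proves (i).

(ii): By reflexivity the infima in \eqref{iter} are attained, so we can make the mean of \eqref{two} equal to $f_{k+1}$ at every node. We claim that each number in \eqref{two} is then at most $\Lambda_k$ times the other. For $\omega_{k+1}=1$ this is \eqref{Lambda}. For $\omega_{k+1}=2$, minimality and the subdifferential sum rule give
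\[
x^*\in\partial p_k(U_{k+1}-V_k)\cap\partial q_k(U_{k+1}+V_k).
\]
Since $p_k$ and $q_k$ are half squares of norms, the numbers in \eqref{two} equal $p_k^*(x^*)$ and $q_k^*(x^*)$. The conjugates also satisfy \eqref{Lambda}, and the claim follows. Hence
\[
f_k\le\frac{2\Lambda_k}{1+\Lambda_k}f_{k+1}\le\min\{2,\,1+4^{-k}D^2\}\,f_{k+1}.
\]
Let $j\ge0$ be the least integer with $2^j\ge D$. Use the bound $2$ for $k<j$ and the other bound for $k\ge j$. We get $f_0\le2^je^{4/3}f_n\le8Df_n$.
\end{proof}

For $a>0$, let $a_0:=a$ and $a_{k+1}:=\frac12(a_k+a_k^{-1})$. Then $a_k\ge1$ for $k\ge1$, and $a_k\to1$. Define positive functions on $\Omega_n$ by
\[
R^a(\omega):=\prod_{0\le k<n,\ \omega_k\ne\omega_{k+1}}\frac1{a_k},\qquad\quad
Z^a:=\begin{cases}R^a,&\text{if }\omega_0=1;\\ aR^a,&\text{if }\omega_0=2.\end{cases}
\]
The superscript is a label and not a power, and the dependence on $n$ is suppressed.

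\begin{lemma}[Scalar splittings]\label{l:scalar}
Let $a,b>0$.
\begin{enumerate}
\item $Z^a$ is a splitting of $1\in\RR$.
\item Every splitting $U$ of $x$ satisfies $a_nx=a\,\EE_1[R^aU]+\EE_2[R^aU]$.
\item $\lim_{n\to\infty}\EE_i[R^aR^b]=1/(a+b)$ for $i=1,2$.
\item $R^1=1$, and $R^a\le R^b$ if $a\ge b\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) and (ii): Let $R_k$ be the part of the product $R^a$ with indices at least $k$. Put $(Z_k,W_k):=(R_k,a_kR_k)$ if $\omega_k=1$, and $(Z_k,W_k):=(a_kR_k,R_k)$ if $\omega_k=2$. Then $Z_n=1$, $W_n=a_n$ and $Z_0=Z^a$. Fix $\omega_{k+1},\dots,\omega_n$.

If $\omega_{k+1}=1$, then $Z_k=Z_{k+1}$, while $W_k$ takes the values $a_k^{\pm1}R_{k+1}$, whose mean is $W_{k+1}$. If $\omega_{k+1}=2$, then $W_k=W_{k+1}$, while $Z_k$ takes the values $a_k^{\pm1}R_{k+1}$, whose mean is $Z_{k+1}$. This proves (i). In the first case $U_k=U_{k+1}$, and in the second the mean of $U_k$ is $U_{k+1}$. So $\EE[W_kU_k]$ does not depend on $k$, which proves (ii).

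(iii): The $n$ events $\{\omega_k\ne\omega_{k+1}\}$ are independent and have probability $1/2$. Moreover, $\omega_0=1$ exactly when an even number of them occur. Therefore
\[
\EE_1[R^aR^b]\pm\EE_2[R^aR^b]=\prod_{k=0}^{n-1}\frac12\Big(1\pm\frac1{a_kb_k}\Big).
\]
With the plus sign, the $k$th factor is $(a_{k+1}+b_{k+1})/(a_k+b_k)$, so the product tends to $2/(a+b)$. With the minus sign the factors tend to $0$, and so does the product.

(iv): The map $t\mapsto\frac12(t+t^{-1})$ fixes $1$ and increases on $[1,\infty)$.
\end{proof}

\section{The average as an interpolation norm}\label{s:interp}

Milman and Rotem \cite{MR} study an iteration of the same kind, based on Minkowski addition, as a geometric mean of convex bodies. An appendix to their paper by Magazinov shows that their mean does not scale like a geometric mean when the two bodies are dilated separately; see also \cite{Rot}. We shall need to know that Asplund's average does scale correctly up to an absolute constant. This will follow from a description of the average itself. Set
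\[
K(t,x):=\inf_{u+v=x}\big(\|u\|_1^2+t^2\|v\|_2^2\big)^{1/2},\qquad
\|x\|_K:=\Big(\int_0^\infty K(t,x)^2\,\frac{dt}{t^2}\Big)^{1/2}.
\]
This is a standard form of the norm of the Lions--Peetre space with parameters $(1/2,2)$; see \cite[Chapter~3]{BL}.

\begin{theorem}[Identification]\label{t:interp}
For any two equivalent norms on $X$ and all $x\in X$,
\[
\tfrac12\|x\|_K\le\|x\|_3\le3\|x\|_K .
\]
\end{theorem}

\begin{proof}
Fix $\tau>0$. Put $t_j:=\tau4^j$ and $\phi_j:=t_j^{1/2}R^{t_j}$ for $j\in\ZZ$, and let
$S_\tau:=\sum_{j\in\ZZ}t_j^{-1}K(t_j,x)^2$.
By Lemma~\ref{l:scalar}(iii), $\EE_i[\phi_j\phi_l]\to(2^{j-l}+2^{l-j})^{-1}$. The row sums of this limiting matrix are less than $5/2$. Fix $N$. For all large $n$, the Gram matrix of $(\phi_j)_{|j|\le N}$ under $\EE_i$ thus has operator norm at most $5/2$. Hence, for all real numbers $c_j$ and all real functions $F$ on $\Omega_n$,
\begin{equation}\label{schur}
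\EE_i\Big[\Big(\sum_{|j|\le N}c_j\phi_j\Big)^2\Big]\le\frac52\sum_{|j|\le N}c_j^2,\qquad
\sum_{|j|\le N}\big(\EE_i[\phi_jF]\big)^2\le\frac52\,\EE_i[F^2].
\end{equation}

Let $U$ be a splitting of $x$. Lemma~\ref{l:scalar}(ii) with $a=t_j$, together with $a_n\ge1$, gives
\[
t_j^{-1}K(t_j,x)^2\le\big(\EE_1[\phi_j\|U\|]\big)^2+\big(\EE_2[\phi_j\|U\|]\big)^2 .
\]
By \eqref{schur}, the sum over $|j|\le N$ is at most $\frac52\EE\|U\|^2$. Take the infimum over $U$, let $n\to\infty$, and then let $N\to\infty$. We obtain
\begin{equation}\label{low}
S_\tau\le\tfrac52\|x\|_3^2 .
\end{equation}

For the converse we telescope, as in the usual comparison of the $K$- and $J$-methods \cite[\S3.3]{BL}. Given $\theta>0$, choose decompositions $x=u_j+v_j$ such that the numbers $\alpha_j:=t_j^{-1/2}\|u_j\|_1$ and $\beta_j:=t_j^{1/2}\|v_j\|_2$ satisfy $\sum_j(\alpha_j^2+\beta_j^2)\le S_\tau+\theta$. Put $w_j:=u_{j+1}-u_j=v_j-v_{j+1}$. Then
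\[
x_N:=\sum_{|j|\le N}w_j=x-v_{N+1}-u_{-N}\longrightarrow x .
\]
The function $U:=\sum_{|j|\le N}Z^{2t_j}w_j$ is a splitting of $x_N$. With $\psi_j:=(2t_j)^{1/2}R^{2t_j}$, the triangle inequality gives
\[
\|U\|\le\sum_{|j|\le N}\frac{\alpha_j+2\alpha_{j+1}}{\sqrt2}\,\psi_j\ \text{ if }\omega_0=1,\qquad
\|U\|\le\sum_{|j|\le N}\frac{2\beta_j+\beta_{j+1}}{\sqrt2}\,\psi_j\ \text{ if }\omega_0=2 .
\]
Apply \eqref{schur} with $2\tau$ in place of $\tau$. For large $n$ it yields $\|x_N\|_3^2\le\EE\|U\|^2\le\frac52\cdot\frac92(S_\tau+\theta)$. Hence
\begin{equation}\label{up}
\|x\|_3^2\le\tfrac{45}4S_\tau .
\end{equation}
Finally, $\int_1^4S_\tau\,d\tau/\tau=\|x\|_K^2$. Integrate \eqref{low} and \eqref{up}, and note that $\frac52\log4<4$ and $45/(4\log4)<9$.
\end{proof}

\begin{corollary}[Scaling]\label{c:scale}
For every $\lambda>0$, the Asplund average of $\lambda\|\cdot\|_1$ and $\lambda^{-1}\|\cdot\|_2$ is $6$-equivalent to $\|\cdot\|_3$.
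\end{corollary}

\begin{proof}
The rescaling replaces $K(t,x)$ by $\lambda K(t/\lambda^2,x)$, and so does not change $\|x\|_K$.
\end{proof}

\begin{example}[Two boxes]
On $\RR^m$, take $\|x\|_1:=\max_j2^j|x_j|$ and $\|x\|_2:=\max_j2^{-j}|x_j|$. Then $K(t,x)^2\le\sum_j\min\{4^j,t^24^{-j}\}x_j^2$, and $K(t,x)^2\ge\frac124^jx_j^2$ for $4^j\le t\le4^{j+1}$. Thus $\frac38|x|_2^2\le\|x\|_K^2\le2|x|_2^2$, and
\[
\tfrac14|x|_2\le\|x\|_3\le5|x|_2
\]
in every dimension. The complex method gives $|\cdot|_\infty$ for this pair, so it can be very far from Asplund's.\qede
\end{example}

\section{Moduli of convexity}\label{s:mod}

We now come to the main question.
\begin{quotation}
\noindent\emph{Given the moduli of the two norms, how small can the modulus of their average be?}
\end{quotation}
Theorem~\ref{t:interp} alone cannot answer it, since moduli are not stable under equivalence of norms. We shall combine that theorem with the pointwise bound in Lemma~\ref{l:tree}(ii).

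\subsection{The basic estimate}

It is convenient to invert the modulus. For $z>0$, let
\[
\eta(z):=\inf\big(\{1\}\cup\{\eps\in(0,1]\mid\delta(\eps)\ge z\}\big).
\]
By Fact~\ref{f:mod}(i), $0<\eta(z)\le1$. We write $\eta_i$ for the function associated with $\|\cdot\|_i$. The next lemma is a form of a standard estimate for the square of a norm; compare \cite{Fig}.

\begin{lemma}\label{l:point}
For any norm and any $x,y\in X$, put $M:=\max\|x\pm y\|$ and $g:=\frac12(\|x+y\|^2+\|x-y\|^2)-\|x\|^2$. Then
\[
\|y\|\le\eta(z)\big(M+2\sqrt{Lg/z}\,\big),\qquad\forall z>0 .
\]
\end{lemma}

\begin{proof}
We may suppose that $y\ne0$, that $M=\|x+y\|=1$, and that $\|x-y\|=1-2d$ with $d\geq0$. Then $\|y\|\le1$, $\|x\|\le1-d$ and $g=d^2+(1-d)^2-\|x\|^2$.

We claim that $g\ge\frac14\delta(\|y\|)$. If $d\ge\|y\|/4$, this follows from $g\geq d^2$ and Fact~\ref{f:mod}(i). Otherwise $d<1/4$, and the unit vectors $u:=x+y$ and $v:=(x-y)/(1-2d)$ satisfy $\|u-v\|\ge2\|y\|-2d\ge\|y\|$. Since $x=(1-2d)\frac{u+v}2+du$, we get $\|x\|\le1-d-\frac12\delta(\|y\|)$. So $g\ge\frac12(1-d)\delta(\|y\|)$, and the claim holds.

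Let $\eps\in(0,1]$ satisfy $\delta(\eps)\ge z$. If $\|y\|>\eps$, the claim and Fact~\ref{f:mod}(ii) give $4g\ge z\|y\|^2/(L\eps^2)$. In all cases, then, $\|y\|\le\eps(1+2\sqrt{Lg/z})$. This inequality is also trivially true for $\eps=1$. Now take the infimum over $\eps$.
\end{proof}

\begin{proposition}\label{p:basic}
There is an absolute constant $C\ge1$ with the following property. Suppose that $\|\cdot\|_1$ is uniformly convex, that $\|x\pm y\|_3\le1$, and that $G>1-\|x\|_3^2$. Then
\begin{align}
\|y\|_3^2&\le C\,\eta_1(G)\,\eta_2(G),\label{B1}\\
K(t,y)&\le C\sqrt D\,\Big(\eta_1(z)+\frac{tG}{Dz}\,\eta_2(z)\Big),\qquad\forall t,z>0 .\label{B2}
\end{align}
\end{proposition}

\begin{proof}
The space $X$ is reflexive. Let $U^\pm$ be the optimal splittings of $x\pm y$ provided by Lemma~\ref{l:tree}(ii). Then $U:=\frac12(U^++U^-)$ is a splitting of $x$, and $Y:=\frac12(U^+-U^-)$ is a splitting of $y$. Put
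\[
M:=\max\|U^\pm\|,\qquad g:=\tfrac12\big(\|U^+\|^2+\|U^-\|^2\big)-\|U\|^2\geq0 .
\]
By Lemma~\ref{l:tree}(i), $\EE g\le p_n(x+y)+p_n(x-y)-2p_n(x)$. Since $p_n\to p$, for all large $n$ we have
\begin{equation}\label{three}
\EE g\le G,\qquad\EE M^2\le3,\qquad M\le3\sqrt D\ \text{ everywhere}.
\end{equation}
Lemma~\ref{l:point}, applied at each point of $\Omega_n$, gives
\begin{equation}\label{leaf}
\|Y\|\le\eta_i(z)\big(M+2\sqrt{Lg/z}\,\big)\quad\text{on }\{\omega_0=i\}.
\end{equation}

First take $z=G$. By \eqref{three} and \eqref{leaf}, $\EE_i\|Y\|^2\le(6+8L)\eta_i(G)^2$. Let $\lambda^2:=\eta_2(G)/\eta_1(G)$. Corollary~\ref{c:scale}, and Lemma~\ref{l:tree}(i) for the rescaled norms, yield
\[
\|y\|_3^2\le36\big(\lambda^2\,\EE_1\|Y\|^2+\lambda^{-2}\,\EE_2\|Y\|^2\big)\le72(6+8L)\,\eta_1(G)\eta_2(G).
\]
This is \eqref{B1}.

Now let $z>0$ be arbitrary and put $a:=Dz/G$. By Lemma~\ref{l:scalar}(iii), $\EE_i[R^a]\to1/(a+1)$ and $\EE_i[(R^a)^2]\to1/(2a)$. So both are at most $1/a$ for large $n$. From \eqref{three}, \eqref{leaf} and the Cauchy--Schwarz inequality,
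\[
\EE_i\big[R^a\|Y\|\big]\le\eta_i(z)\Big(\frac{3\sqrt D}a+2\sqrt{\frac{LG}{za}}\Big)=(3+2\sqrt L)\,\frac{\sqrt D}a\,\eta_i(z).
\]
Lemma~\ref{l:scalar}(ii) and $a_n\ge1$ show that $K(t,y)\le a\,\EE_1[R^a\|Y\|]+t\,\EE_2[R^a\|Y\|]$. This proves \eqref{B2}.
\end{proof}

\subsection{One uniformly convex norm}

When nothing is assumed about the second norm, the worst loss is one factor of $\eps$, whatever the first norm may be.

\begin{theorem}[The cost of averaging]\label{t:general}
There is an absolute constant $c\in(0,1)$ such that the following hold for every uniformly convex norm $\|\cdot\|_1$ on $X$.
\begin{enumerate}
\item For every $D$-equivalent norm $\|\cdot\|_2$ and all $0<\eps\le1$,
\[
\delta_3(\eps)\ge c\,\max\big\{\eps\,\delta_1(c\eps/D),\ \delta_1(c\eps^2)\big\}.
\]
\item For every $0<\eps\le1/2$ there is a $2$-equivalent norm $\|\cdot\|_2$ such that
\[
\delta_3(\eps/8)\le2\eps\,\delta_1(\eps).
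\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let $x,y,G$ be as in Proposition~\ref{p:basic}, with $\|y\|_3\ge\eps/2$. Since $1-\|x\|_3\ge\frac12(1-\|x\|_3^2)$, it is enough to bound $G$ from below. Put $c_0:=1/(8C)$.

By \eqref{geo}, $\|\cdot\|_3\le\sqrt D\min\{\|\cdot\|_1,\|\cdot\|_2\}$, and so $\|y\|_3\le\sqrt{2D}\,K(1,y)$. Take $z:=\delta_1(c_0\eps/D)>0$, so that $\eta_1(z)\le c_0\eps/D$. As $\eta_2\le1$, \eqref{B2} gives $\eps/2\le\sqrt2\,C(c_0\eps+G/z)$. Hence $G\ge c_0\eps z$.

Also $G>\delta_1(c_0\eps^2)$, because otherwise \eqref{B1} would give $\eps^2/4\le Cc_0\eps^2=\eps^2/8$. Thus (i) holds with $c:=c_0/2$.

(ii): Write $\delta:=\delta_1(\eps)$, so $0<\delta\le\eps^2/4\le1/16$. Choose $x,y$ with $\|x\pm y\|_1\le1$, $\|y\|_1\ge\eps/2$ and $\|x\|_1\ge1-2\delta$. Let $x_0:=x/\|x\|_1$, and let $x^*$ be a norm one functional for $\|\cdot\|_1$ with $\langle x^*,x_0\rangle=1$. Then $\|x_0\pm y\|_1\le1+2\delta$, whence $|\langle x^*,y\rangle|\le2\delta$. The vector $y':=y-\langle x^*,y\rangle x_0$ lies in $\ker x^*$ and satisfies
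\[
\|x_0\pm y'\|_1\le1+4\delta,\qquad\|y'\|_1\ge\eps/2-2\delta\ge\eps/4 .
\]
Let $y_0$ be a multiple of $y'$ with $\|y_0\|_1=\eps/4$. By convexity,
\begin{equation}\label{lin}
\|x_0+\tau y_0\|_1^2\le1+9\delta|\tau|\qquad(|\tau|\le1).
\end{equation}

Define $\|\cdot\|_2:=\max\{|x^*|,\frac12\|\cdot\|_1\}$. Put $a:=4/\eps$ and consider the splitting $U:=x_0\pm Z^ay_0$ of $x_0\pm y_0$. Recall that $R^a\le1$. If $\omega_0=2$, then $\|U\|_1\le2$ and $\langle x^*,U\rangle=1$, so $\|U\|_2=1$. If $\omega_0=1$, then $\|U\|_1^2\le1+9\delta R^a$ by \eqref{lin}. Letting $n\to\infty$, we obtain
\[
\|x_0\pm y_0\|_3^2\le1+\frac{9\delta}{a+1}\le1+\frac94\eps\delta .
\]
Since $\|\cdot\|_3\ge\|\cdot\|_2$, we have $\|x_0\|_3\ge1$ and $\|y_0\|_3\ge\eps/8$. Now apply \eqref{test}.
\end{proof}

In part (ii) the second norm depends on $\eps$. The same argument shows that a single second norm, as close to the first as we please, always destroys power type $2$.

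\begin{proposition}\label{p:cubic}
For every norm $\|\cdot\|_1$ on $X$ and every $D>1$, there is a $D$-equivalent norm $\|\cdot\|_2$ such that $\delta_3(\eps)=O(\eps^3)$ as $\eps\to0$.
\end{proposition}

\begin{proof}
A convex function of one variable has a second order expansion almost everywhere. By homogeneity, the restriction of $\|\cdot\|_1$ to a two-dimensional subspace has such an expansion at some unit vector $x_0$. Let $x^*$ be a norming functional of $x_0$, and take $y_0\ne0$ in that subspace with $\langle x^*,y_0\rangle=0$. After shrinking $y_0$, we have $\|y_0\|_1\le D-1$ and $\|x_0+\tau y_0\|_1^2\le1+\tau^2$ for $|\tau|\le1$.

Put $\|\cdot\|_2:=\max\{|x^*|,\|\cdot\|_1/D\}$. For $0<t\le1$ let $a:=1/t$ and $U:=x_0\pm tZ^ay_0$. Then $\|U\|=1$ if $\omega_0=2$, and $\|U\|^2\le1+t^2(R^a)^2$ if $\omega_0=1$. Hence $\|x_0\pm ty_0\|_3^2\le1+t^3/2$. As $\|x_0\|_3\geq1$, \eqref{test} gives $\delta_3(t\|y_0\|_3)\le t^3/4$.
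\end{proof}

\subsection{Two power types}

Let $2\le r\le s\le\infty$ with $r<\infty$, and set
\[
\gamma:=r+1-\frac rs,\qquad h:=\frac2{1/r+1/s},\qquad\sigma:=\frac{1-r/s}{1+r/s}.
\]
A short calculation gives
\begin{equation}\label{exps}
h=\gamma+\sigma(\gamma-2).
\end{equation}
Hence $r<\gamma<h$ when $r<s$, while $\gamma=h=r$ when $r=s$. The exponent $h$ is the one found by Cwikel and Reisner \cite{CR} for the complex method, and \eqref{B1} is the analogue of their estimate. For uniform convexity of real interpolation spaces, see \cite{Bea}. We shall see that $h$ is the best exponent that holds uniformly in $D$, but that each individual pair of norms has the exponent $\gamma$.

The extremal examples are planar. For $d\ge1$, let
\begin{equation}\label{pair}
\|(\xi,\zeta)\|_1:=\big|(d^{1/2}\xi,\,d^{-1/2}\zeta)\big|_r,\qquad
\|(\xi,\zeta)\|_2:=\big|(d^{-1/2}\xi,\,d^{1/2}\zeta)\big|_s .
\end{equation}
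These norms are $2d$-equivalent. By \eqref{geo}, their average dominates $|\cdot|_\infty$ and agrees with it on the two axes.

\begin{lemma}\label{l:plane}
Let $0<t\le1$ and $1\le d\le t^{-\sigma}$. Then the average of the norms \eqref{pair} satisfies
\[
\|(1,\pm t)\|_3^2\le1+d^{2-\gamma}t^\gamma .
\]
\end{lemma}

\begin{proof}
Put $a:=t^{-1}(t/d)^{r/s}$. The assumption $d\le t^{-\sigma}$ says that $a\ge d$, so $R^a\le R^d$. Consider the splitting $U:=(Z^d,\pm tZ^a)$ of $(1,\pm t)$. We have
\[
\|U\|=\begin{cases}
d^{1/2}\,\big|\big(R^d,\,(t/d)R^a\big)\big|_r,&\text{if }\omega_0=1;\\[2pt]
d^{1/2}\,\big|\big(R^d,\,taR^a\big)\big|_s,&\text{if }\omega_0=2.
\end{cases}
\]
For $0<B\le A$, $\theta>0$ and $2\le m<\infty$,
\[
|(A,\theta B)|_m^2\le A^2\big(1+(\theta B/A)^m\big)\le A^2+\theta^mB^2 .
\]
If $s<\infty$, then $(ta)^s=(t/d)^r$. If $s=\infty$, then $ta=1$ and $|(R^d,taR^a)|_\infty=R^d$. So in every case
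\[
\|U\|^2\le d\,(R^d)^2+d\,(t/d)^r(R^a)^2 .
\]
By Lemma~\ref{l:scalar}(iii), the expectation of the right side tends to $1+(d/a)(t/d)^r=1+d^{2-\gamma}t^\gamma$. Lemma~\ref{l:tree}(i) completes the proof.
\end{proof}

\begin{theorem}[Sharp modulus of the average]\label{t:power}
Let $2\le r\le s\le\infty$ with $r<\infty$, and let $0<\eps\le1$.
\begin{enumerate}
\item Let $\kappa>0$. Suppose that the two norms are $D$-equivalent, that $\delta_1(t)\ge\kappa t^r$ on $(0,1]$ and, if $s<\infty$, that $\delta_2(t)\ge\kappa t^s$ on $(0,1]$. Then
\[
\delta_3(\eps)\ge c\,\big(\eps^h+D^{2-\gamma}\eps^\gamma\big),
\]
where $c>0$ depends only on $r$, $s$ and $\kappa$.
\item For every $D\ge2$ there are $D$-equivalent norms on $\RR^2$, isometric to $|\cdot|_r$ and $|\cdot|_s$ respectively, such that
\[
\delta_3(\eps)\le2^\gamma\big(\eps^h+D^{2-\gamma}\eps^\gamma\big).
\]
\end{enumerate}
\end{theorem}

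\begin{proof}
(i): We write $\lesssim$ for inequality up to a factor that depends only on $r,s,\kappa$. Let $x,y,G$ be as in Proposition~\ref{p:basic}, with $\|y\|_3\ge\eps/2$. As before, it is enough to bound $G$ from below. The hypotheses give $\eta_1(z)\le(z/\kappa)^{1/r}$ and $\eta_2(z)\le(z/\kappa)^{1/s}$ for all $z>0$. By \eqref{B1}, $\eps^2\lesssim G^{2/h}$, that is, $\eps^h\lesssim G$. This suffices if $\gamma=2$, since then $r=s=h=2$.

Suppose that $\gamma>2$. In \eqref{B2} choose $z:=(tG/D)^{r/\gamma}$, which makes $z^{1/r}$ and $(tG/D)z^{1/s-1}$ equal. We obtain
\begin{equation}\label{Kb}
K(t,y)\lesssim\sqrt D\,(tG/D)^{1/\gamma},\qquad\forall t>0 .
\end{equation}
It follows that
\[
\int_{1/D}^\infty K(t,y)^2\,\frac{dt}{t^2}\lesssim D^2\,(G/D^2)^{2/\gamma}.
\]
For the remaining range we use $K(t,y)\le t\|y\|_2$. Since $\|\cdot\|_1\ge\|\cdot\|_2/D$, we also have $K(1/D,y)^2\ge\|y\|_2^2/(2D^2)$. Thus, by \eqref{Kb},
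\[
\int_0^{1/D}K(t,y)^2\,\frac{dt}{t^2}\le\frac{\|y\|_2^2}D\le2D\,K(1/D,y)^2\lesssim D^2\,(G/D^2)^{2/\gamma}.
\]
Theorem~\ref{t:interp} now gives $\eps\lesssim D\,(G/D^2)^{1/\gamma}$, that is, $D^{2-\gamma}\eps^\gamma\lesssim G$.

(ii): Take the norms \eqref{pair} with $d:=\min\{D/2,\eps^{-\sigma}\}$. By Lemma~\ref{l:plane}, \eqref{test} and \eqref{exps},
\[
\delta_3(\eps)\le\tfrac12\,d^{2-\gamma}\eps^\gamma=\tfrac12\max\big\{(D/2)^{2-\gamma}\eps^\gamma,\ \eps^h\big\}.\qedhere
\]
\end{proof}

One fixed pair of norms already has the exponent $\gamma$ at all scales.

\begin{corollary}\label{c:lrls}
Let $2\le r\le s\le\infty$ with $r<\infty$, and let $\|\cdot\|_3$ be the Asplund average of $|\cdot|_r$ and $|\cdot|_s$ on $\RR^2$. There is $c=c(r,s)>0$ such that
\[
c\,t^{r+1-r/s}\le2\delta_3(t)\le\|(1,\pm t)\|_3^2-1\le t^{r+1-r/s},\qquad0<t\le1 .
\]
\end{corollary}

\begin{proof}
The first inequality follows from Theorem~\ref{t:power}(i) and Fact~\ref{f:mod}(iv). The second is \eqref{test}, since $\|(1,t)\|_3=\|(1,-t)\|_3$ by symmetry. The third is Lemma~\ref{l:plane} with $d=1$.
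\end{proof}

\section{Other results}\label{s:other}

\subsection{Convexity and smoothness together}

The usual application of averaging starts from one convex norm and one smooth norm. A norm has \emph{smoothness of power type} $\nu\in(1,2]$ if $\|x+y\|+\|x-y\|-2\le C\|y\|^\nu$ for some $C$, all unit vectors $x$ and all $y$. By Lindenstrauss's duality formula \cite[\S1.e]{LT}, this holds if and only if the dual norm has convexity of power type $\nu':=\nu/(\nu-1)$.

\begin{theorem}\label{t:both}
Let $1<\nu\le2\le r<\infty$. If $\|\cdot\|_1$ has convexity of power type $r$ and $\|\cdot\|_2$ has smoothness of power type $\nu$, then $\|\cdot\|_3$ has convexity of power type $r+1$ and smoothness of power type $2-1/\nu$. There is such a pair of norms on $\RR^2$ for which neither exponent can be improved.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t:power}(i) with $s=\infty$ to the two norms, and then to their duals in the opposite order. Since $(\nu'+1)'=2-1/\nu$, this proves the first assertion.

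For the example, let
\[
\|(\xi,\zeta)\|_1:=\frac{|\xi|+|(\xi,\zeta)|_r}{\sqrt2},\qquad
\|(\xi,\zeta)\|_2^*:=\frac{|\zeta|+|(\xi,\zeta)|_{\nu'}}{\sqrt2},
\]
where $\|\cdot\|_2^*$ is the dual of $\|\cdot\|_2$. Adding a continuous seminorm to a norm preserves its power type of convexity.\footnote{Let $N=A+S$ with $S$ a seminorm, and let $N(v)=N(w)=1$. With $\hat v:=v/A(v)$ and $\hat w:=w/A(w)$,
\[
1-N\big(\tfrac{v+w}2\big)\ge\tfrac{A(v)+A(w)}2-A\big(\tfrac{v+w}2\big)\ge\min\{A(v),A(w)\}\,\delta_A\big(A(\hat v-\hat w)\big),
\]
and the radial map between the two unit spheres is bi-Lipschitz.} So the pair satisfies the hypotheses.

The unit ball of $\|\cdot\|_2$ is $2^{-1/2}$ times the sum of the unit ball of $|\cdot|_\nu$ and the segment $\{0\}\times[-1,1]$. That sum contains the square $[-1,1]^2$ and lies in the strip $|\xi|\le1$. Therefore
\[
\sqrt2\,|\xi|\le\|(\xi,\zeta)\|_1\le\sqrt2\,|(\xi,\zeta)|_r,\qquad
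\sqrt2\,|\xi|\le\|(\xi,\zeta)\|_2\le\sqrt2\,|(\xi,\zeta)|_\infty .
\]
By \eqref{geo}, monotonicity of the average and Corollary~\ref{c:lrls}, we get $\|(1,0)\|_3=\sqrt2$ and $\|(1,\pm t)\|_3^2\le2(1+t^{r+1})$ for $0<t\le1$. Hence $\delta_3(\eps)=O(\eps^{r+1})$ by \eqref{test}.

After the two coordinates are interchanged, the pair $(\|\cdot\|_2^*,\|\cdot\|_1^*)$ has the same form, with the roles of $r$ and $\nu'$ exchanged. So the dual of $\|\cdot\|_3$ has modulus of convexity $O(\eps^{\nu'+1})$, and the smoothness exponent cannot be improved either.
\end{proof}

In particular, averaging a norm with convexity of power type $2$ and one with smoothness of power type $2$ guarantees the exponents $3$ and $3/2$, and no better. The lossless renorming theorem of \cite{FHBL} therefore cannot be obtained by taking the Asplund average of the two given norms, even in the plane.

\subsection{Higher differentiability}

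\begin{example}[Analytic norms]
The norms $|\cdot|_2$ and $|\cdot|_4$ on $\RR^2$ are real analytic away from the origin. By Corollary~\ref{c:lrls}, their Asplund average satisfies
\[
c\,|t|^{5/2}\le\|(1,t)\|_3^2-1\le|t|^{5/2}\qquad(|t|\le1).
\]
Suppose that the average were $C^3$ near $(1,0)$. The upper bound would force the linear and quadratic Taylor coefficients of the middle expression to vanish. That expression would then be $O(|t|^3)$, contrary to the lower bound. So the average is not $C^3$ near $(1,0)$.\qede
\end{example}

\section{Concluding comments}

Up to an absolute constant, Asplund's average is a real interpolation norm. Its modulus of convexity has two regimes in the worst case. For $\eps^\sigma\ge1/D$ it has the exponent $h$ of complex interpolation, and at smaller scales it has the exponent $r+1-r/s$. Theorem~\ref{t:power} determines the order in both $\eps$ and $D$. We have made no attempt to optimize the constants there or in Theorem~\ref{t:interp}.

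Our proofs use the fact that both steps of \eqref{iter} are ordinary averages of squared norms. This fails for the iteration of Milman and Rotem, which leaves a natural question.

\begin{problem}
Is the geometric mean of two symmetric convex bodies, as defined in \cite{MR} by Minkowski addition, also within an absolute constant of the unit ball of $\|\cdot\|_K$?
\end{problem}

\begin{thebibliography}{99}

\bibitem{ABMY} F.~J. Arag\'on Artacho, J.~M. Borwein, V. Mart\'in-M\'arquez and L. Yao, Applications of convex analysis within mathematics, \emph{Math. Program.} 148 (2014), 49--88; arXiv:1302.1978.

\bibitem{Asp} E. Asplund, Averaged norms, \emph{Israel J. Math.} 5 (1967), 227--233.

\bibitem{Bea} B. Beauzamy, \emph{Espaces d'interpolation r\'eels: topologie et g\'eom\'etrie}, Lecture Notes in Mathematics 666, Springer, 1978.

\bibitem{BL} J. Bergh and J. L\"ofstr\"om, \emph{Interpolation Spaces: An Introduction}, Springer, 1976.

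\bibitem{CHLY} L. Cheng, W. He, C. Liu and Z. Yu, On strengthened versions of Klee's convex body problem in Banach spaces, arXiv:2606.07370 (2026).

\bibitem{CR} M. Cwikel and S. Reisner, Interpolation of uniformly convex Banach spaces, \emph{Proc. Amer. Math. Soc.} 84 (1982), 555--559.

\bibitem{DKLR} S.~J. Dilworth, D. Kutzarova, G. Lancien and N.~L. Randrianarivony, Equivalent norms with the property $(\beta)$ of Rolewicz, arXiv:1506.07978 (2015).

\bibitem{FHBL} Z. Fang, T. Hu, M. Bao and Q. Liu, A martingale proof of simultaneous convex and smooth renorming, arXiv:2611.30792 (2026).

\bibitem{Fig} T. Figiel, On the moduli of convexity and smoothness, \emph{Studia Math.} 56 (1976), 121--155.

\bibitem{JZ} K. John and V. Zizler, A short proof of a version of Asplund's norm averaging theorem, \emph{Proc. Amer. Math. Soc.} 73 (1979), 277--278.

\bibitem{LT} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach Spaces II: Function Spaces}, Springer, 1979.

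\bibitem{MR} V. Milman and L. Rotem, Non-standard constructions in convex geometry: geometric means of convex bodies (with an appendix by A. Magazinov), in \emph{Convexity and Concentration}, Springer, 2017.

\bibitem{Nor} G. Nordlander, The modulus of convexity in normed linear spaces, \emph{Ark. Mat.} 4 (1960), 15--17.

\bibitem{Pis75} G. Pisier, Martingales with values in uniformly convex spaces, \emph{Israel J. Math.} 20 (1975), 326--350.

\bibitem{Pis16} G. Pisier, \emph{Martingales in Banach Spaces}, Cambridge University Press, 2016.

\bibitem{Rot} L. Rotem, Banach limit in convexity and geometric means for convex bodies, \emph{Electron. Res. Announc. Math. Sci.} 23 (2016), 41--51.

\end{thebibliography}

\end{document}
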